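\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\clip}{\mathrm{clip}}

\title{\textbf{Learning Linear Influence Games in Polynomial Time:\\ A Margin Guarantee and a Cryptographic Barrier}}
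\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a polynomial-time algorithm can approximate maximum-likelihood learning of an $n$-player \emph{linear influence game (LIG)} from pure-strategy Nash equilibria mixed with uniform noise. We measure a model by its \emph{gain}, the expected log-likelihood in excess of that of the uniform distribution. Suppose that all but $o(n)$ players have equilibrium payoffs at least $\gamma$ times the Euclidean norm of their weights. We show that per-player hinge-loss minimization, followed by a random shift of the thresholds, returns an LIG with a $(1-o_\gamma(1))\gamma^2\log_2(1/\gamma)$ fraction of the optimal gain, where $o_\gamma(1)\to0$ as $\gamma\to0$. This requires neither sparsity nor any assumption on equilibrium selection. Assuming that random local functions and noisy linear equations over large prime fields are pseudorandom, we prove that this fraction is optimal, including its leading constant, even for learners that do not output a game. Without the margin condition, and under the same two assumptions, no efficient learner can guarantee a gain above $O(n^{0.7})$ when the optimal gain is linear in $n$. The hard games have symmetric weights of polynomial bit length and only strict equilibria.
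\end{abstract}

\section{Introduction}

\citet{HO15} proposed to learn a large game from nothing but the joint actions of its players. In their model an observation is either a uniformly random pure-strategy Nash equilibrium (PSNE) of a hidden linear influence game \citep{IO14}, or noise. A game has high likelihood when its PSNE set contains much of the data and little else. They showed that maximum-likelihood estimation (MLE) needs only polynomially many samples. The likelihood involves the number of PSNE, which is \#P-hard to compute, so they replaced MLE by \emph{convex loss minimization (CLM)}. CLM fits best responses and ignores that number. Their justification was that games with exponentially few equilibria are typical.

This leaves the main algorithmic question of the framework open. \emph{If the hidden game has few equilibria, can an efficient learner find a model that is comparably concentrated?} Fitting best responses does not settle it. Two games can prescribe the same best responses at every observed joint action while one has exponentially more equilibria than the other.

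We show that, in the worst case and under two established cryptographic assumptions, the answer is no. What an efficient learner can guarantee is governed by how strongly the players prefer their equilibrium actions. When these margins are small, a variant of CLM attains the best possible guarantee to leading order.

\subsection{What an Efficient Learner Should Guarantee}

The uniform distribution has log-likelihood $-n\log2$ on any data, so we credit a learner only with its \emph{gain} over this value. Let $q$ be the probability that an observation is drawn from the equilibria. If these are selected uniformly and form a proportion $\pi$ of all joint actions, the optimal gain is $q\log(1/\pi)$ up to an additive constant. We ask what fraction of it can be obtained in polynomial time. An algorithm should output an LIG, since games are what one uses to reason about interventions. A lower bound should apply to other models too, so that it is not an artifact of the representation.

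\subsection{Technical Contributions}

The \emph{margin} $\gamma_i$ of player $i$ is her smallest equilibrium payoff divided by the Euclidean norm of her weights, capped at $1/2$. Our bounds use an explicit function $\Psi$ with $\Psi(\gamma)\sim\gamma^2\log(1/\gamma)$ as $\gamma\to0$.

\begin{itemize}
\item \emph{An algorithm for every LIG} (Theorem~\ref{thm:alg}). For any LIG, any distribution on its PSNE and any rate of uniform noise, we compute in polynomial time, with high probability, an LIG with gain at least $q\sum_i\Psi(\gamma_i)-O(\log n)$. The key is a bound on the number of PSNE of an arbitrary game whose thresholds are randomly shifted (Theorem~\ref{thm:shift}). These results are unconditional.

\item \emph{Pseudorandom equilibria} (Theorems~\ref{thm:prg} and~\ref{thm:hard}). Under Assumptions~\ref{as:local} and~\ref{as:lpn} below, there are symmetric LIGs with at most $2^{n^{0.7}}$ PSNE, all strict, whose equilibria cannot be reliably told apart from those of a fixed game with $2^{n-O(n^{0.7})}$ PSNE. Hence the optimal gain cannot be efficiently approximated within a factor $o(n^{0.3})$.

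\item \emph{The optimal ratio} (Corollary~\ref{cor:ratio}). Under the same assumptions, on games in which all but $o(n)$ players have margin at least $\gamma$, the best approximation ratio achievable in polynomial time is $(1+o_\gamma(1))\,\gamma^2\log_2(1/\gamma)$.
\end{itemize}

\section{Related Work}

\subsection{On Learning Games}

\citet{HO15} and \citet{H16} bound the sample complexity of exact MLE, without regard to running time. \citet{GH17} give a polynomial-time method that recovers the PSNE set of a sparse LIG, under conditions on the minimum payoff and on the data distribution. Our algorithm has a weaker conclusion, but it applies to all LIGs. \citet{KS15} study the complexity of finding utilities that rationalize given equilibria. \citet{CEPT26} prove hardness of learning a network from observed majority dynamics. These two works concern finding a game or a network of a prescribed form, and they do not limit the likelihood that an arbitrary model can reach.

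\citet{HO15} also prove that the expected proportion of PSNE is at most $\kappa^n$ if the players' parameters are independent and each player accepts each joint action with probability at most $\kappa<1$. Under that hypothesis, every fixed joint action is a PSNE with probability at most $\kappa^n$. So the hypothesis cannot hold, conditionally on the data, for a game that fits the data. Theorem~\ref{thm:shift} is a substitute that does apply to fitted games.

\subsection{On the Hardness of Learning}

Cryptographic hardness of learning distributions goes back to \citet{K94}. \citet{DDS15} prove such results for uniform distributions over satisfying assignments. The closest results to our lower bound are those for intersections of halfspaces \citep{KS09,DV21}, since a PSNE set is such an intersection. They hide one label bit behind a growing number of halfspaces. In a game each halfspace costs a player, so a direct translation hides only $o(n)$ bits. We need the opposite proportion: $o(n)$ inequalities must hide almost $n$ bits. Section~\ref{sec:prg} achieves this with long modular equations whose carries are encrypted in two stages.

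\subsection{On the Techniques}

We take from \citet{DV21} the one-hot encoding that turns the inputs of a local function into linear forms, and the idea of enumerating their values. Hidden families of parallel hyperplanes are familiar from lattice cryptography \citep{AD97,BRST21}, and subset-sum hashing from \citet{IN96}. Revealing coordinates in random order to bound an entropy follows \citet{R97} and is close in spirit to the coding lemma of \citet{PPZ99}. Correcting a loss for a known type of noise is standard \citep{NDRT13}.

\section{Background: Linear Influence Games and Pseudorandomness}

An LIG $\G=(\W,\vb)$ is given by a real $n\times n$ matrix $\W$ with zero diagonal and rows $\w_i$, and a vector of thresholds $\vb$. At the joint action $\x\in\{-1,+1\}^n$, player $i$ receives $u_i(\x)=x_i(\w_i\cdot\x-b_i)$. The PSNE set and the true proportion of equilibria are
\[
\NE(\G)=\{\x: u_i(\x)\ge0\text{ for all }i\},\qquad \pi(\G)=|\NE(\G)|/2^n .
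\]
A PSNE is \emph{strict} if all payoffs at it are positive. We call $\G$ \emph{symmetric} if $\W$ is.

Logarithms are natural unless a base is shown. The distance between distributions is total variation. The \emph{advantage} of a circuit in distinguishing two distributions is the absolute difference of its acceptance probabilities. Negligible means smaller than every inverse polynomial.

Our lower bounds use two assumptions, both in non-uniform form. The first concerns the function of \citet{G00}, in the formulation of \citet{DV21}.

\begin{assumption}[Random local functions]\label{as:local}
For every $s>1$ there are $r$ and $\mathsf P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^N$ uniformly, and draw $N^s$ independent uniform $r$-tuples $(i_1,\dots,i_r)$ of distinct indices. Given the tuples, every polynomial-size circuit family distinguishes the bits $\mathsf P(z_{i_1},\dots,z_{i_r})$ from independent fair bits with advantage at most $1/3$, for all large $N$.
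\end{assumption}

The second is learning parity with noise over large fields \citep{IPS09,JLS21}. We need only noise rate $1/2$, which is weaker than the usual assumption with a vanishing rate.

\begin{assumption}[Noisy linear equations]\label{as:lpn}
There are $\ell$-bit primes $Q_\ell$ with the following property. Draw $\vs$ and polynomially many vectors $\va$ independently and uniformly from $\Z_{Q_\ell}^\ell$. Label each $\va$ independently, by $\va\cdot\vs$ with probability $1/2$ and by a uniform element of $\Z_{Q_\ell}$ otherwise. Given the vectors $\va$, every polynomial-size circuit family distinguishes these labels from uniform labels with negligible advantage.
\end{assumption}

\section{The Learning Problem}

Let $\G$ have at least one PSNE. The observations are i.i.d.\ from
\begin{equation}\label{eq:model}
\PD=qD+(1-q)U,\qquad 0<q\le1,
\end{equation}
where $U$ is uniform on $\{-1,+1\}^n$ and the \emph{selection} $D$ is a distribution on $\NE(\G)$.

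The model $p_{(\G,q')}$ of \citet{HO15} spreads mass $q'$ uniformly over $\NE(\G)$ and mass $1-q'$ uniformly over its complement. It is taken to be $U$ if either set is empty. For uniform $D$, Eq.~\eqref{eq:model} is exactly this model, with $q'=q+(1-q)\pi(\G)$.

\begin{definition}
The \emph{gain} of a probability mass function $p$ is $\Gamma_\PD(p)=\E_\PD[\log p(\x)]+n\log2$. The \emph{optimal gain} is $\Gamma^*_\PD=\max_p\Gamma_\PD(p)=KL(\PD\|U)$.
\end{definition}

Convexity of the KL divergence gives the first of the following bounds. The second holds for every LIG $\Gh$ that has a PSNE, directly from the definition:
\begin{equation}\label{eq:gain}
\Gamma_\PD^*\le q\,KL(D\|U)\le qn\log2,\qquad
\Gamma_\PD(p_{(\Gh,1/2)})\ge\PD(\NE(\Gh))\log\frac1{\pi(\Gh)}-\log2 .
\end{equation}
For uniform $D$, it follows that $q\log(1/\pi(\G))-\log2\le\Gamma^*_\PD\le q\log(1/\pi(\G))$.

\begin{definition}
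If $\w_i\ne0$, the \emph{margin} of player $i$ is
\[
\gamma_i=\min\Big\{\tfrac12,\ \min_{\x\in\NE(\G)}u_i(\x)/\|\w_i\|_2\Big\}.
\]
If $\w_i=0$, we put $\gamma_i=1/2$ when $b_i\neq0$, and $\gamma_i=0$ when $b_i=0$.
\end{definition}

For example, suppose the weights lie in $\{-1,0,1\}$, the thresholds are integers and all PSNE are strict. Then a player with $k\ge4$ neighbors has margin at least $k^{-1/2}$.

\begin{definition}\label{def:learner}
An \emph{efficient learner} is a randomized algorithm that, for some constant $d$, draws samples from $\PD$, runs in time $n^d$, and outputs a circuit computing a function $\phi:\{-1,+1\}^n\to[0,1]$. Its model is $p(\x)\propto e^{\beta\phi(\x)}$ for some $|\beta|\le n^d$. Neither $\beta$ nor the normalizing constant has to be efficiently computable.
\end{definition}

This covers the models $p_{(\Gh,\hat q)}$ with $\hat q\in(0,1)$ of polynomial bit length: take $\phi$ to be the indicator of $\NE(\Gh)$. Here $\Gh$ may be any game with efficiently computable payoffs. It also covers Ising models and all other models with an efficiently computable, polynomially bounded energy.

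\section{On the True Proportion of Equilibria}

In this section, we show that a small random shift of the thresholds leaves any LIG with few equilibria. Put $\Psi(0)=0$ and, for $0<\gamma\le1/2$,
\begin{equation}\label{eq:psi}
\Psi(\gamma)=\frac12\int_0^1\frac{\gamma^2\,dt}{\gamma^2+(1-t)/t}
=\frac{\gamma^2\,\big(\log(1/\gamma^2)-1+\gamma^2\big)}{2(1-\gamma^2)^2}.
\end{equation}
The function $\Psi$ is increasing, and $4\Psi(1/2)<0.57<\log2$. It is also $1$-Lipschitz, because
$\Psi'(\gamma)\le\int_0^1\frac{\gamma\,dt}{\gamma^2+(1-t)/t}\le\frac12\int_0^1\sqrt{t/(1-t)}\,dt<1$.

\begin{theorem}\label{thm:shift}
Let $(\W,\vb)$ be any LIG with $\|\w_i\|_2\le1$ for all $i$, and let $\hat\gamma_1,\dots,\hat\gamma_n\in[0,1/2]$. Obtain $\Gh$ by adding $\pm\hat\gamma_i$ to $b_i$, with independent fair signs. Then
\[
\E[\pi(\Gh)]\le\exp\Big(-\sum_i\Psi(\hat\gamma_i)\Big).
\]
\end{theorem}

\begin{proof}
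Let $u_i$ denote payoffs before the shift, and let $I=\{i:\hat\gamma_i>0\}$. For $i\in I$, let $a_i(\x)$ be the probability that the shifted payoff of $i$ at $\x$ is nonnegative. It equals $1$ if $u_i(\x)\ge\hat\gamma_i$, equals $0$ if $u_i(\x)<-\hat\gamma_i$, and equals $1/2$ otherwise. By independence,
\[
\E[\pi(\Gh)]\le Z:=2^{-n}\sum_\x\prod_{i\in I}a_i(\x).
\]
Assume $Z>0$. Let $X$ have mass function $2^{-n}\prod_{i\in I}a_i(\x)/Z$, and let $\theta_i=\Pr[u_i(X)<\hat\gamma_i]$. Computing the entropy of $X$ gives
\begin{equation}\label{eq:logZ}
-\log Z=\sum_{i\in I}\theta_i\log2+\big(n\log2-H(X)\big).
\end{equation}

Give the players i.i.d.\ uniform times in $[0,1]$, independent of $X$. Let $J_i$ be the set of players earlier than $i$. By the chain rule,
\[
n\log2-H(X)=\sum_i\E\big[\log2-H(X_i\mid X_{J_i})\big],
\]
where the expectation is over the times. Every term is nonnegative.

Fix $i\in I$, write $\gamma=\hat\gamma_i$, and condition on the time of $i$ being $t$. Then $J_i$ contains each other player independently with probability $t$. Put
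\[
F=\frac1t\sum_{j\in J_i}w_{ij}X_j-b_i,\qquad v=\frac{1-t}t,\qquad\eta=\frac{\gamma}{\gamma^2+v}.
\]
We have $X_iF=u_i(X)+\zeta$, where $\E[\zeta\mid X]=0$ and $\E[\zeta^2\mid X]=v\|\w_i\|_2^2\le v$.

Let $\clip$ denote projection onto $[-1,1]$, and let $h=\clip(\eta F)$. Conditional entropy is at most the log-loss of the predictor $e^{x_ih}/(2\cosh h)$, and $\log\cosh h\le h^2/2$. Hence the term of player $i$, given $t$, is at least
\[
\E[X_ih-h^2/2]=\E[\psi(\eta X_iF)],\qquad\text{where }\psi(z)=\clip(z)-\clip(z)^2/2 .
\]
The function $\psi$ is nondecreasing and satisfies $\psi(z)\ge z-z^2/2$ for all real $z$. Let $M=\gamma$ if $u_i(X)\ge\gamma$, and $M=-\gamma$ otherwise. Then $M\le u_i(X)$ almost surely, so
\[
\E[\psi(\eta X_iF)]\ge\E[\psi(\eta(M+\zeta))]
\ge\eta\gamma(1-2\theta_i)-\frac{\eta^2(\gamma^2+v)}2
=\frac{(1-4\theta_i)\gamma^2}{2(\gamma^2+v)} .
\]
Integrating over $t$ and using Eq.~\eqref{eq:logZ}, we get
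\[
-\log Z\ge\sum_{i\in I}\Big[\Psi(\hat\gamma_i)+\theta_i\big(\log2-4\Psi(\hat\gamma_i)\big)\Big]\ge\sum_{i}\Psi(\hat\gamma_i).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:keep}
A joint action with $u_i(\x)\ge\hat\gamma_i$ for all $i$ is a PSNE of $\Gh$ for every choice of signs. So the shift removes no observation that was fitted with these margins.
\end{remark}

\section{Algorithm}

In this section, we combine CLM with Theorem~\ref{thm:shift}. We make no attempt to optimize the polynomial running time, and we leave implicit the rounding of real numbers to polynomially many bits.

For a player $i$ and a level $\gamma$, consider the hinge risk under the selection,
\[
R_{i,\gamma}(\w,b)=\E_D\big[\max\{0,\gamma-x_i(\w\cdot\x-b)\}\big],
\]
on the convex set $\{w_i=0,\ \|\w\|_2\le1,\ |b|\le2\sqrt n\}$. We cannot sample $D$. Given a guess $q'$ for $q$, we estimate an expectation $\E_D[f]$ by the \emph{corrected sample}
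\begin{equation}\label{eq:corr}
\big(f(\x)-(1-q')f(\x')\big)/q',\qquad\x\sim\PD,\quad\x'\sim U .
\end{equation}
Its bias is $\frac{q-q'}{q'}(\E_D[f]-\E_U[f])$.

\paragraph{Shifted CLM.} Let $m=n^{18}$, and use fresh samples at every step. For each multiple $q'$ of $n^{-9}$ in $[1/n,1]$, build a candidate game as follows.
\begin{enumerate}
\item For each $i$ and each multiple $\gamma$ of $1/n$ in $[2/n,1/2]$, run $m$ steps of projected stochastic subgradient descent on $R_{i,\gamma}$ with corrected samples, and average the iterates. Estimate the risk of the result from $m$ corrected samples. \emph{Accept} $\gamma$ if the estimate is at most $2n^{-3}$.
\item Give player $i$ the parameters found for her largest accepted $\gamma$, and set $\hat\gamma_i=\gamma-1/n$. If no level is accepted, set her parameters and $\hat\gamma_i$ to zero.
\item Shift the thresholds as in Theorem~\ref{thm:shift}, and record $S=\sum_i\Psi(\hat\gamma_i)$.
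\end{enumerate}
Finally, let $\hat\pi$ be the proportion of $m$ new observations that are PSNE of a candidate. Output the candidate that maximizes $\hat\pi S$.

\begin{theorem}\label{thm:alg}
Let $\G$ be any LIG with a PSNE, let $D$ be any selection, and let $q\in(0,1]$. Shifted CLM runs in polynomial time and, with probability $1-O(1/n)$, outputs an LIG $\Gh$ with
\[
\Gamma_\PD(p_{(\Gh,1/2)})\ge q\sum_i\Psi(\gamma_i)-O(\log n).
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
The gain of $p_{(\Gh,1/2)}$ is always at least $-\log2$, so we may assume $q\ge1/n$. There are at most $n^9$ candidates. By Theorem~\ref{thm:shift} and Markov's inequality, with probability at least $1-1/n$ all of them satisfy $\pi\le n^{10}e^{-S}$. By Eq.~\eqref{eq:gain}, every candidate then has gain at least
\begin{equation}\label{eq:cert}
\PD(\NE)\,S-10\log n-\log2 .
\end{equation}
This also holds for a candidate without PSNE, whose gain is zero.

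We show that one candidate is good. Take $q'$ with $|q-q'|\le n^{-9}$. The domain has diameter at most $5\sqrt n$. The corrected subgradients have norm at most $2n^{3/2}$ and bias at most $2n^{-15/2}$. Projected gradient descent with a tuned constant step has average regret at most (diameter)$\times$(gradient norm)$/\sqrt m$ \citep{Z03}. The bias adds at most (diameter)$\times$(bias) to the expected excess risk. So the expected excess risk of each run is at most $20n^{-7}$.

If $0<\gamma\le\gamma_i$, the minimum of $R_{i,\gamma}$ is zero. To see this, rescale the true parameters so that $\|\w_i\|_2\le1$ and all equilibrium payoffs are at least $\gamma$. If $|b_i|>2\sqrt n$, move $b_i$ to the nearer of $\pm2\sqrt n$. This keeps the sign of every payoff and leaves its magnitude at least $\sqrt n$.

By Markov's inequality, with probability $1-O(1/n)$ all runs with $\gamma\le\gamma_i$ have risk at most $n^{-3}$. By Hoeffding's inequality and the bias formula, with probability $1-O(1/n)$ all risk estimates for this $q'$ have error at most $n^{-3}$. On these events $\hat\gamma_i\ge\gamma_i-2/n$ for all $i$, and so $S\ge\sum_i\Psi(\gamma_i)-2$.

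Moreover, accepted parameters have risk at most $3n^{-3}$. Thus the unshifted payoff of player $i$ is below $\hat\gamma_i$ with $D$-probability at most $3n^{-2}$. By Remark~\ref{rem:keep} and a union bound, this candidate has $D(\NE)\ge1-3/n$. Since $S\le n$, it satisfies $\PD(\NE)S\ge q\sum_i\Psi(\gamma_i)-5$.

With probability $1-O(1/n)$, every $\hat\pi$ is within $1/n$ of $\PD(\NE)$. The final choice therefore loses at most $2$ in $\PD(\NE)S$, and Eq.~\eqref{eq:cert} completes the proof.
\end{proof}

\section{Games with Pseudorandom Equilibria}\label{sec:prg}

In this section, we construct games that have few equilibria but appear to have many. A \emph{clique} will be a group of $g$ binary variables, with $g$ even. It is \emph{balanced} if exactly half of them equal $1$. The entropy that balance removes per variable is
\begin{equation}\label{eq:chi}
\chi(g)=\log2-\frac1g\log\binom g{g/2}\le\frac{\log(2g)}{2g}.
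\end{equation}

\subsection{From Linear Inequalities to Symmetric Games}

We identify the actions $-1,+1$ with the bits $0,1$. Inequalities have integer coefficients throughout.

\begin{lemma}\label{lem:game}
Consider $n_0$ binary variables. Some are partitioned into cliques of size $g$, and the others are called \emph{free}. Consider also $J$ linear inequalities. Call an assignment a \emph{solution} if it balances all cliques and satisfies all inequalities. There is a symmetric LIG with $n_0+J+O(\log n_0+g^2)$ players, and rational parameters of bit length polynomial in the size of the system, such that:
\begin{itemize}
\item[i.] its PSNE are the solutions, extended to the extra players by an efficiently computable map, together with one \emph{exceptional} joint action; this map and this joint action depend on the inequalities only through $J$;
\item[ii.] all PSNE are strict, and every clique player has $u_i\ge g^{-1/2}\|\w_i\|_2$ at every PSNE.
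\end{itemize}
\end{lemma}

\begin{proof}
Add $\lceil\log_2(n_0+1)\rceil$ tally variables. Let $\Delta_0$ be the sum of the free variables minus the integer whose binary digits are the tally. Add the inequalities $\pm\Delta_0\le0$, which determine the tally. Write $\vv$ for all variables so far and $C_j(\vv)\le0$ for all inequalities. Let $\Delta_1,\Delta_2,\dots$ be the clique sums minus $g/2$.

Add a \emph{checker} $c_j$ for each inequality, and $A=2g^2$ \emph{alarms} $\alpha_1,\dots,\alpha_A$. Define
\[
\Phi=-\sum_{k\ge0}\Delta_k(\vv)^2+\delta\sum_jc_j\big(C_j(\vv)-\tfrac12\big)
+\sum_{a=1}^A\alpha_a\Big(M\sum_jc_j-\frac1A\sum_im_iv_i-1\Big).
\]
Here $m_i=2g$ for clique variables, $m_i=2+\max_\vv\Delta_0^2$ for the other variables, and $M=3+\sum_im_i$. The number $1/\delta$ is the sum of the absolute values of all coefficients, including constant terms, of the functions $C_j-\frac12$.

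In the $\pm1$ variables, $\Phi=\frac12\x^{\rm T}\W\x-\vb\cdot\x+\text{const}$ for a symmetric $\W$ with zero diagonal. In this game, flipping player $i$ lowers $\Phi$ by $2u_i(\x)$. So the PSNE are the local maxima of $\Phi$.

If some alarm is $1$, every checker strictly prefers $1$. If some checker is $1$, every alarm strictly prefers $1$. So at a PSNE the checkers and alarms are either all $1$ or all $0$.

Suppose they are all $1$. Raising a clique variable changes $\Phi$ by at most $(g-1)+1-2g\le-1$. Raising any other $v_i$ also changes it by at most $-1$. Hence $\vv=0$. This is the exceptional PSNE, and it is strict.

Suppose they are all $0$. Checker $j$ is at a best response if and only if $C_j(\vv)\le0$. The members of a clique are all at best responses if and only if it is balanced. So a PSNE of this kind is a solution. Conversely, at a solution with the correct tally, flipping any $v_i$ lowers $\Phi$ by at least $1$, and raising a checker or an alarm lowers it strictly.

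Finally, a clique player has $u_i\ge1/2$ at every PSNE. A monomial in two bits contributes a quarter of its coefficient to the corresponding weight. Therefore $16\|\w_i\|_2^2\le4(g-1)+1+A(2g/A)^2\le4g$, which proves ii.
\end{proof}

The next lemma lets an inequality depend on a few bits that no player displays.

\begin{lemma}\label{lem:case}
Let $\zeta_1,\dots,\zeta_k$ be integer affine functions taking values in $\{0,1\}$ on a set $\Omega$ of binary assignments. For each $\sigma\in\{0,1\}^k$, let $C_\sigma$ be an integer affine function. On $\Omega$, the condition $C_{(\zeta_1(\vv),\dots,\zeta_k(\vv))}(\vv)\le0$ is equivalent to $2^k$ linear inequalities.
\end{lemma}

\begin{proof}
Let $M$ be a positive integer that bounds every $C_\sigma$ on the cube. For each $\sigma$, impose
\[
C_\sigma\le M\Big(\sum_{j:\sigma_j=0}\zeta_j+\sum_{j:\sigma_j=1}(1-\zeta_j)\Big).
\]
The right side is zero for the true pattern, and at least $M$ for every other pattern.
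\end{proof}

\subsection{Mixtures of Modular Equations}

The noisy labels of Assumption~\ref{as:lpn} are unconstrained, so a game that allowed them would have too many equilibria. We replace the noise by further equations. Call $I\in\{1,\dots,K\}$ \emph{geometric} if it is the position of the first $1$ among $K-1$ fair bits, with $I=K$ if there is none.

\begin{lemma}\label{lem:mix}
Suppose Assumption~\ref{as:lpn} holds. Let $m,T,K$ be polynomially bounded in $\ell$, with $K/\log\ell\to\infty$. Draw independent uniform vectors $\va^{(l)},\vs_{k,j}\in\Z_{Q_\ell}^\ell$ and independent geometric indices $I_{k,l}$, for $l\le m$, $k\le T$ and $j\le K$. Given the vectors $\va^{(l)}$, polynomial-size circuits distinguish the labels $\va^{(l)}\cdot\vs_{k,I_{k,l}}$ from independent uniform labels with negligible advantage.
\end{lemma}

\begin{proof}
In experiment $j$, replace each label with $I_{k,l}>j$ by a uniform one. Experiment $K$ is the real one, and experiment $0$ is the uniform one. Experiments $K$ and $K-1$ are at distance at most $mT2^{1-K}$, which is negligible.

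For $1\le j<K$, pass from experiment $j$ to experiment $j-1$ one value of $k$ at a time. Conditionally on $I_{k,l}\ge j$, the label in experiment $j$ is $\va^{(l)}\cdot\vs_{k,j}$ with probability $1/2$ and uniform otherwise. In experiment $j-1$ it is uniform. A reduction can sample the events $I_{k,l}\ge j$, place the challenge labels of Assumption~\ref{as:lpn} at those positions, and generate all other labels itself. There are fewer than $KT$ steps.
\end{proof}

\subsection{The Construction}

\begin{theorem}\label{thm:prg}
Suppose Assumptions~\ref{as:local} and~\ref{as:lpn} hold, and fix an integer $d\ge1$. In each of the cases (a) and (b) below, for all large $n$, there are a fixed LIG $\G_0$ and a random LIG $\G$ on $n$ players. Both are symmetric, have rational parameters of polynomial bit length, and have only strict PSNE. They satisfy $\emptyset\ne\NE(\G)\subseteq\NE(\G_0)$ and the following bounds.
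\begin{itemize}
\item[(a)] For given even $g\ge4$ and $\epsilon\in(0,1/2)$: we have $\log(1/\pi(\G_0))\le(\chi(g)+o(1))n$; all but $o(n)$ players of $\G$ have margin at least $g^{-1/2}$; and $|\NE(\G)|\le2^{\epsilon n}$ with probability $1-o(1)$.
\item[(b)] We have $\log(1/\pi(\G_0))\le n^{0.7}$, and $|\NE(\G)|\le2^{n^{0.7}}$ with probability $1-o(1)$.
\end{itemize}
In both cases, polynomial-size circuits can sample a uniform PSNE of $\G_0$ up to negligible error. Every polynomial-size circuit family distinguishes $n^d$ independent uniform PSNE of $\G$ from $n^d$ independent uniform PSNE of $\G_0$ with advantage at most $1/3+o(1)$.
\end{theorem}

The idea is as follows. One congruence modulo an $\ell$-bit prime removes $\ell$ bits of entropy, and Lemma~\ref{lem:mix} makes the loss invisible. To write the congruence as a linear equation we need its quotient, and displaying the quotient would expose the secret. Hiding it by Lemma~\ref{lem:case} would take more than $\ell$ inequalities. We therefore encrypt it with a second, much shorter congruence. The quotient of that one is small enough for Lemma~\ref{lem:case}.

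\begin{proof}
\emph{Parameters.} Take $r$ and $\mathsf P$ from Assumption~\ref{as:local} with $s=100(d+1)$. Set
\[
C=d+3,\quad N=\lceil n^{0.01}\rceil,\quad\ell=\lfloor n^{1/3}\rfloor,\quad\ell'=\lceil n^{0.005/(r+1)}\rceil,\quad Q=Q_\ell,\quad Q'=Q_{\ell'}.
\]
Let $K$ be a power of two in $[\log^2n,2\log^2n)$, and let $\mu=2\log_2K+\lceil\log_2(\ell'^2+1)\rceil$. We describe a system to which Lemma~\ref{lem:game} will be applied. Its inequalities are either \emph{public} or \emph{secret}.

\medskip\noindent\emph{Digits.} A digit consists of $B$ \emph{data variables} ranging over a set $Y$, and has a value in $\{0,\dots,R-1\}$. In case (b), it is one free variable, with $B=1$ and $R=|Y|=2$.

In case (a), let $B=g\lceil\epsilon^{-1}(4C+2)\log_2n\rceil$. Split the data variables into cliques, and let $Y$ be the set of balanced assignments. Put $R=\lfloor|Y|n^{-2C}\rfloor$. Then $|Y|\ge2^{B/2}$ and $|Y|/R\le2^{\epsilon B/2}$, so $R\ge2^{B/4}$.

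For uniform $\lambda\in\{0,\dots,R-1\}^B$, two distinct elements of $Y$ collide under $y\mapsto\lambda\cdot y\bmod R$ with probability $1/R$. By the leftover hash lemma \citep{ILL89}, we can fix $\lambda$ so that the image of a uniform $y\in Y$ is within $\sqrt{R/|Y|}\le n^{-C}$ of uniform. This image is the value of the digit. To make it affine, add $\lceil\log_2B\rceil$ free variables that encode an integer $\sigma$, and the two public inequalities $0\le\lambda\cdot y-R\sigma\le R-1$. They determine $\sigma$.

\medskip\noindent\emph{Words.} Let $t$ be least with $R^t\ge Qn^C$. Then $tB=\Theta(\ell)$, and $R^t/Q$ is polynomially bounded in $n$. A word $\y\in Y^t$ is a list of $t$ digits. Its value $V(\y)\in[0,R^t)$ in base $R$ is an affine function of the variables.

We need a randomized inverse $\Dec$. Given $\tau\in\Z_Q$, choose a uniform integer in $[0,R^t)$ congruent to $\tau$. For each of its base-$R$ digits, choose a uniform element of $Y$ with that value, or a fixed element of $Y$ if there is none. This takes polynomial time because $B=O(\log n)$. For uniform $\tau$ and uniform $\y$,
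\begin{equation}\label{eq:dec}
(\tau,\Dec(\tau))\ \text{ and }\ (V(\y)\bmod Q,\ \y)\ \text{ are within distance }(t+1)n^{-C}.
\end{equation}
Indeed, the chosen integer is within $Q/R^t$ of uniform, and each digit contributes at most $n^{-C}$.

\medskip\noindent\emph{Variables and public inequalities.} There are two vectors $\va\in\Z_Q^\ell$ and $\va'\in\Z_{Q'}^{\ell'}$, shared by $T$ blocks. Each block has
\begin{itemize}
\item a word $\y$, a number $h\in\{0,\dots,Q'-1\}$, and a string $e\in\{0,1\}^\mu$;
\item $2(K-1)+\mu$ tuples, each consisting of $r$ distinct indices in $\{1,\dots,N\}$.
\end{itemize}
The number $h$ and the entries of $\va$ and $\va'$ are written in binary, with one public inequality each for the range. Each index is written as a one-hot vector of length $N$. For each tuple, $2r+N$ public inequalities enforce this format and distinctness. All variables outside the cliques are free. Let $\xi$ denote $\va$, $\va'$ and all tuples together.

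\medskip\noindent\emph{Secrets.} Draw one uniform $z\in\{0,1\}^N$. Each tuple defines a \emph{hidden bit} $\mathsf P(z_{i_1},\dots,z_{i_r})$. Each argument $z_{i_j}$ is the inner product of $z$ with a one-hot vector. It is therefore a linear function of the variables, with values in $\{0,1\}$ whenever the public inequalities hold.

In each block, let $I$ be the position of the first $1$ among the first $K-1$ hidden bits, or $K$ if there is none. Define $I'$ in the same way from the next $K-1$ hidden bits. The last $\mu$ hidden bits are the \emph{pad}.

Independently for each block, draw uniform $\vs_1,\dots,\vs_K\in\Z_Q^\ell$, $\vs'_1,\dots,\vs'_K\in\Z_{Q'}^{\ell'}$ and $\kappa\in\{0,\dots,Q-1\}$. Writing $a_{i,l}$ for bit $l$ of entry $i$ of $\va$, put
\[
A_j(\va)=\sum_{i,l}a_{i,l}\,(2^ls_{j,i}\bmod Q).
\]
This linear function of the bits takes values in $[0,\ell^2Q)$ and is congruent to $\va\cdot\vs_j$ modulo $Q$. Define $A'_j(\va')\in[0,\ell'^2Q')$ in the same way.

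\medskip\noindent\emph{Secret inequalities.} In each block, read the string $e\oplus\text{pad}$ as a triple $(j,j',L')$, with $j,j'\in\{1,\dots,K\}$ and $L'$ a nonnegative integer. We require $j=I$, $j'=I'$, and
\begin{equation}\label{eq:main}
A_j(\va)+\kappa+V(\y)=Q\,\big(h+Q'L'-A'_{j'}(\va')\big).
\end{equation}

The triple is determined by $(r+1)\mu$ affine functions with values in $\{0,1\}$: the bits of $e$ and the arguments of the pad. Once they are fixed, Eq.~\eqref{eq:main} is a pair of linear inequalities. The requirement $j=I$ is the conjunction, over $i<K$, of the conditions ``hidden bit $i$ is $0$ if $j>i$, and is $1$ if $j=i$.'' Each of these involves only $r$ further binary functions. The same holds for $j'=I'$. By Lemma~\ref{lem:case}, each block needs at most $2K\cdot2^{(r+1)(\mu+1)}=n^{0.01+o(1)}$ secret inequalities.

\medskip\noindent\emph{The games.} Let $\G$ be the game of Lemma~\ref{lem:game} for this system, with $g=2$ and no cliques in case (b). Let $\G_0$ be the game obtained when every secret inequality is replaced by $0\le0$. Take $T$ as large as possible with at most $n$ players, so that $T=\Theta(n^{2/3})$. Fill the remaining $O(\ell)$ places with isolated players of threshold $1$.

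The number of players other than data variables is $O(n^{0.68})$ in case (b). In case (a), the digits add $O(n\log B/B)=o(n)$ more. Every choice of words extends to a PSNE of $\G_0$. This gives the bounds on $\pi(\G_0)$, and Lemma~\ref{lem:game} gives the margins, the strictness and the inclusion. Apart from the exceptional one, a uniform PSNE of $\G_0$ is obtained by drawing $\xi$ and all $\y,h,e$ independently and uniformly.

\medskip\noindent\emph{The equilibria of $\G$.} We claim that the solutions correspond bijectively to the choices of $\xi$ and of words such that, in every block,
\begin{equation}\label{eq:cong}
\va\cdot\vs_I+\kappa+V(\y)\equiv0\pmod Q .
\end{equation}
Eq.~\eqref{eq:main} implies this congruence. Conversely, suppose it holds, and put
\begin{equation}\label{eq:L}
L=\big\lfloor(A_I(\va)+\kappa+V(\y))/Q\big\rfloor,\qquad h+Q'L'=L+A'_{I'}(\va'),\quad0\le h<Q'.
\end{equation}
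This is the unique choice of $h$ and $L'$ that satisfies Eq.~\eqref{eq:main}. We have $0\le L\le\ell^2+1+R^t/Q<Q'$ for large $n$. Hence $0\le L'\le\ell'^2$, so $(I,I',L')$ fits in $\mu$ bits and determines $e$. The claim follows.

Averaging over the shifts $\kappa$, the expected number of solutions is $(|Y|^t/Q)^T$ times the number of values of $\xi$. The binary logarithm of this expectation is at most
\[
O(n^{0.68})+Tt\log_2(|Y|/R)+T\log_2(R^t/Q).
\]
The middle term is at most $\epsilon n/2$ in case (a) and zero in case (b). The last is $O(n^{2/3}\log n)$. Markov's inequality gives the bounds on $|\NE(\G)|$.

\medskip\noindent\emph{An efficient generator.} Given the secrets, generate a joint action as follows. Draw $\xi$ uniformly. In each block, set $\y=\Dec(\tau)$ with $\tau=-\va\cdot\vs_I-\kappa\bmod Q$. Compute $h$ and $L'$ by Eq.~\eqref{eq:L}, and set $e=(I,I',L')\oplus\text{pad}$. Extend to the remaining players as in Lemma~\ref{lem:game}; this last step uses no secret.

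We compare the output with a uniform PSNE of $\G$. Fix all secrets except the shifts, and consider the joint law of the shifts, $\xi$ and the words. Since the shifts are uniform, the values $\tau$ are uniform, mutually independent, and independent of $\xi$. The shifts are a function of them and of $\xi$. By Eq.~\eqref{eq:dec}, the joint law is within $T(t+1)n^{-C}\le2n^{1-C}$ of a second law, in which $\xi$ and the words are uniform and the shifts are defined by Eq.~\eqref{eq:cong}. Under the second law, conditionally on the shifts, we have exactly a uniform solution.

If two joint laws are at distance $\delta$, their conditional laws are at average distance at most $2\delta$. So, on average over the secrets, the generator is within $4n^{1-C}$ of a uniform solution. Here we count the distance as $1$ if there is no solution. When the distance is at most $1/2$, the solutions cover at least half of the values of $\xi$, and the exceptional PSNE has negligible weight. As $C=d+3$, replacing the $n^d$ uniform PSNE of $\G$ by $n^d$ runs of the generator changes their joint law by $o(1)$.

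\medskip\noindent\emph{Removing the secrets.} We modify the $n^d$ runs in three steps.

First, replace all hidden bits by independent fair bits. There are at most $n^{d+1}\le N^s$ of them, their tuples are independent and uniform, and the generator uses $z$ only through them. By Assumption~\ref{as:local}, the acceptance probability of a circuit changes by at most $1/3$. Now each $e$ is masked by a one-time pad, so it can be drawn uniformly without computing $L'$. The indices $I$ and $I'$ are independent geometric variables, independent of $\xi$.

Second, note that $I'$ and the secrets $\vs'_j$ now affect the output only through $h=L+\va'\cdot\vs'_{I'}\bmod Q'$. By Lemma~\ref{lem:mix} in dimension $\ell'$, we may replace all labels $\va'\cdot\vs'_{I'}$ by uniform ones at negligible cost. The lemma applies because $n$ is polynomial in $\ell'$, and the reduction can draw the unprimed secrets and compute $L$ itself. Now each $h$ can be drawn uniformly without computing $L$.

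Third, $I$ and the secrets $\vs_j$ now affect the output only through $\tau$. By Lemma~\ref{lem:mix} in dimension $\ell$, we may replace all values $\tau$ by independent uniform ones at negligible cost.

After these steps, Eq.~\eqref{eq:dec} shows that the runs are jointly within $o(1)$ of runs in which $\xi$ and all $\y,h,e$ are independent and uniform. Up to negligible error, those are uniform PSNE of $\G_0$.
\end{proof}

\section{The Optimal Approximation Ratio}

In this section, we turn indistinguishability into a bound on the likelihood. A distinguisher cannot evaluate the likelihood of a learned model, because it cannot compute the normalizing constant. We avoid this by comparing the same model on two data distributions, so that the constant cancels.

\begin{theorem}\label{thm:hard}
Suppose Assumptions~\ref{as:local} and~\ref{as:lpn} hold. Fix an efficient learner and $q\in(0,1]$. In each of the following cases, for all large $n$, there is a symmetric $n$-player LIG with only strict PSNE that has the stated properties under uniform selection.
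\begin{itemize}
\item[(a)] For given even $g\ge4$ and $\epsilon\in(0,1/2)$: all but $o(n)$ players have margin at least $g^{-1/2}$, and $\Gamma^*_\PD\ge q(1-\epsilon)n\log2-\log2$. With probability at least $1/2$, the learner's gain is at most $q(\chi(g)+o(1))n$.
\item[(b)] We have $\Gamma^*_\PD\ge q(n-n^{0.7})\log2-\log2$. With probability at least $1/2$, the learner's gain is at most $qn^{0.7}+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $d$ be the learner's exponent, taken to be an integer, and apply Theorem~\ref{thm:prg} with $2d+2$ in place of $d$. Let $D$ and $D_0$ be uniform on $\NE(\G)$ and $\NE(\G_0)$. Let $\PD$ and $\PD_0$ be the corresponding mixtures in Eq.~\eqref{eq:model}.

Consider the following test on $n^{2d+2}$ given joint actions. Replace each of the first $n^d$ by uniform noise with probability $1-q$, and run the learner on them to obtain $\phi$. Average $\phi$ over $n^{2d+1}$ of the remaining joint actions, and separately over $n^{2d+1}$ new samples from $D_0$. Accept if the averages differ by more than $n^{-d}/2$.

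By Hoeffding's inequality, both averages are within $n^{-d}/4$ of their means with probability $1-o(1)$. So the test accepts samples from $D_0$ with probability $o(1)$. By Theorem~\ref{thm:prg}, it accepts samples from $D$ with probability at most $1/3+o(1)$. Hence, with probability at least $2/3-o(1)$ over $\G$ and the learner's run on $\PD$,
\[
|\E_D[\phi]-\E_{D_0}[\phi]|\le n^{-d}.
\]
On this event, every model $p\propto e^{\beta\phi}$ with $|\beta|\le n^d$ satisfies
\[
\Gamma_\PD(p)=\Gamma_{\PD_0}(p)+q\beta\big(\E_D[\phi]-\E_{D_0}[\phi]\big)\le q\log\frac1{\pi(\G_0)}+1,
\]
by Eq.~\eqref{eq:gain}. By averaging, some realization of $\G$ obeys the bound on $|\NE(\G)|$ in Theorem~\ref{thm:prg} and gives this event probability at least $1/2$. For that game, Eq.~\eqref{eq:gain} yields the lower bound on $\Gamma^*_\PD$.
\end{proof}

\begin{remark}
The obstacle is computational. For fixed $q<1$, the generalization bound of \citet{HO15} shows that exact MLE over LIGs comes within $1$ of the optimal gain on these games, with high probability, from polynomially many samples.
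\end{remark}

For $\gamma\in(0,1/2]$, call a sequence of $n$-player LIGs \emph{$\gamma$-stable} if each game has a PSNE and all but $o(n)$ players have margin at least $\gamma$. Say that a learner \emph{achieves ratio $\rho$} if, for every such sequence, every fixed $q$ and uniform selection, its gain is at least $\rho\,\Gamma^*_\PD$ with probability at least $2/3$ for all large $n$. Let $\rho(\gamma)$ be the supremum of the ratios achieved by efficient learners.

\begin{corollary}\label{cor:ratio}
Let $g=2\lfloor1/(2\gamma^2)\rfloor$. Then $\rho(\gamma)\ge\Psi(\gamma)/\log2$. Under Assumptions~\ref{as:local} and~\ref{as:lpn}, also $\rho(\gamma)\le\chi(g)/\log2$, and therefore
\[
\rho(\gamma)=(1+o_\gamma(1))\,\gamma^2\log_2(1/\gamma)\qquad\text{as }\gamma\to0 .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:alg}, shifted CLM has gain at least $(\Psi(\gamma)-o(1))qn$, while $\Gamma^*_\PD\le qn\log2$. For the upper bound, note that $g\ge4$ and $g^{-1/2}\ge\gamma$. Apply Theorem~\ref{thm:hard}(a) and let $\epsilon\to0$. By Eqs.~\eqref{eq:psi} and~\eqref{eq:chi}, $\Psi(\gamma)\ge(1-o_\gamma(1))\gamma^2\log(1/\gamma)$ and $\chi(g)\le(1+o_\gamma(1))\gamma^2\log(1/\gamma)$.
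\end{proof}

\section{Concluding Remarks}

An LIG can have few equilibria for two different reasons. Many players may each hold a clear preference for their equilibrium action, or a few nearly indifferent players may enforce delicate global constraints. Convex loss minimization detects the first, and a random shift of the thresholds converts it into a certified bound on the number of equilibria. Under our two assumptions, no efficient method can be relied on to detect the second, even when it accounts for almost all of the optimal gain.

\subsection{Extensions and Future Work}

Our hard games use weights with polynomially many bits, and their $o(n)$ checkers have no margin guarantee. We do not know the optimal ratio when the weights are polynomially bounded integers, or when \emph{every} player has margin $\gamma$. The two bounds of Corollary~\ref{cor:ratio} agree only as $\gamma\to0$, so the exact ratio at a fixed margin is also open. Finally, Eq.~\eqref{eq:corr} relies on the noise being a uniformly random joint action. It would be useful to extend Theorem~\ref{thm:alg} to noise that flips individual players.

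\end{document}
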